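# Exact Worst-Case Tails for Multistage Measurement Sampling and Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimates of network usage often pass through several rounds of sampling and aggregation. Cohen, Duffield, Lund and Thorup modelled such pipelines as trees of generalized threshold sampling operations. They proved that the final estimate, measured in units of the largest threshold, obeys the Chernoff bounds of a Poisson variable with the same mean $\mu$. These bounds have the right exponent, but they overstate the error probability by an unbounded factor.

We determine the worst case itself. There is an absolute constant $C_0$ such that, for every tree and every integer $k\ge0$ with $|k-\mu|\ge C_0$, the tail of the estimate beyond $k$ is at most the Poisson tail. No smaller bound is possible. We do not compute $C_0$, but the same conclusion holds in the explicit ranges $k\le\mu/14$ and $k\ge14\mu+2$. At all integers it holds up to a factor $e$. Consequently, the exact Poisson confidence limits, applied to the outwardly rounded estimate, are valid at all error levels up to $1/4$ once $\mu$ exceeds an absolute constant.

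**Categories and Subject Descriptors:** C.2.3 [Network Operations]: Network monitoring; G.3 [Probability and Statistics]

**General Terms:** Measurement, Theory

**Keywords:** Threshold Sampling, Poisson Tails, Confidence Intervals

## 1. INTRODUCTION

### 1.1 Motivation

A router may sample packets and collect the survivors into flow records, which a collector then samples and aggregates again. Inverse-probability weighting keeps the final estimate unbiased. However, each stage takes its sampling probabilities from the random output of earlier stages, so the estimate need not be a sum of independent terms of small size.

The main theorem of [4] shows that one parameter, the largest sampling threshold $\tau$, nevertheless controls the error. Let $X$ and $\mu$ be the estimate and the true usage, both divided by $\tau$. Then the tail of $X$ beyond $x$ is at most

$$e^{x-\mu}(\mu/x)^x. \tag{1}$$

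This is the Chernoff bound for a Poisson variable $N_\mu$ of mean $\mu$. At $x=2\mu$, for instance, it exceeds the Poisson tail by a factor of order $\sqrt\mu$, and the experiments in [4] found the resulting intervals conservative. We ask whether any of this slack is needed to cover the dependence between stages.

### 1.2 Contribution and Outline

(i) Section 2 recalls the sampling operations of [4] and isolates the one property of them that we use.

(ii) Section 3 states the main result: at integers outside a window of constant width around the mean, the worst tail over all sampling trees equals the Poisson tail. It also gives a comparison valid for all parameters, and derives confidence limits.

(iii) Section 4 applies the results to specific schemes and compares them with (1). Section 5 concludes.

(iv) Section 6 proves the tail bounds. The main new ingredients are two inequalities that survive both sampling and aggregation, and bounds on complex exponential moments that do not deteriorate with the depth of the tree.

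### 1.3 Related Work

The closest work is [4], which extended the single-stage confidence intervals of Thorup [15]. We know of no later sharpening of (1) for sampling trees.

For independent Bernoulli trials, comparisons with binomial and Poisson tails with constant one go back to Hoeffding [10] and to Anderson and Samuels [1]. For bounded summands, Talagrand [14] restored the factor missing from exponential bounds. Bentkus [2], using a device of Pinelis [12], obtained a binomial comparison with constant $e$. Vlassis and Thomas [16] recently proved the validity of Gaffke's test for the means of independent nonnegative variables.

Dependence can destroy a comparison with constant one. Storopoli [13] found the sharp tails of adapted sums with a prescribed total of conditional means. In that model, Poisson confidence limits can fail at a rate approaching twice the nominal one, however large the counts. Our result shows that, for large counts, the adaptivity of a sampling tree carries no such cost.

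We borrow the Poisson identity underlying Chen's method [3], the argument of [2, 12] for the factor $e$, and the band-limited majorant of Graham and Vaaler [9].

## 2. THRESHOLD SAMPLING AS ROUNDING

### 2.1 Terminology

Following [4], a weight is a vector $\boldsymbol x$ in an allowed set $\Omega\subset[0,\infty)^d$. It is retained with probability $p(\boldsymbol x)$, which is positive unless $\boldsymbol x=0$. The output $S_p(\boldsymbol x)$ is $\boldsymbol x/p(\boldsymbol x)$ on retention and $0$ otherwise. The **generalized threshold** of component $i$, assumed finite, is

$$\tau_p^{(i)}=\sup\{x^{(i)}/p(\boldsymbol x):\boldsymbol x\in\Omega,\ 0<p(\boldsymbol x)<1\}.$$

We call $Y$ a **rounding** of a nonnegative random variable $X$ if

$$\mathsf E[Y\mid X]=X,\qquad Y=X\text{ on }\{X\ge1\},\qquad 0\le Y\le1\text{ on }\{X<1\}.$$

In units of any $\tau\ge\tau_p^{(i)}$, component $i$ of the output of $S_p$ is a rounding of component $i$ of its input. Indeed, a weight with $p=1$ is unchanged. A weight with $p<1$ has input component below $\tau$ and output component at most $\tau$.

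### 2.2 Examples

(i) *Standard threshold sampling* [5] uses $p(x)=\min\{1,x/z\}$ and has threshold $z$.

(ii) *Two stages.* Sample two small weights at threshold $0.7$, add the results, and sample the sum at threshold $1$. The output has support $\{0,1,1.4\}$. No sum of independent $[0,1]$-valued variables has this support. Such a sum would need two nonconstant terms, and a three-point support would then be an arithmetic progression.

## 3. ANALYSIS OF THE MULTISTAGE ESTIMATE

### 3.1 Sampling Trees

A sampling tree [4] is a finite rooted tree with fixed weights at its leaves. Every other node $v$ carries

$$\boldsymbol X_v=\sum_{j\text{ child of }v}S_{p_j}(\boldsymbol X_j),$$

with independent random numbers used on different edges. Fix a component, and let $\tau>0$ be its largest generalized threshold in the tree. Let $X$ be that component of the root value, divided by $\tau$. The true usage is then $\tau\mu$, where $\mu=\mathsf EX$.

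Let $\mathcal T$ be the smallest class of distributions that contains the nonnegative constants and is closed under independent sums and roundings. By Section 2.1, every such $X$ has its distribution in $\mathcal T$. We write $X\in\mathcal T$.

### 3.2 Estimation Error Bounds

Our main result is the following. Its proof is deferred to Section 6.

**THEOREM 1.** *There is an absolute constant $C_0$ such that, for every $X\in\mathcal T$ with mean $\mu>0$ and every integer $k\ge0$,*

$$\Pr[X\ge k]\le\Pr[N_\mu\ge k]\qquad\text{if }k\ge\min\{\mu+C_0,\ 14\mu+2\}, \tag{2}$$

$$\Pr[X\le k]\le\Pr[N_\mu\le k]\qquad\text{if }k\le\max\{\mu-C_0,\ \mu/14\}. \tag{3}$$

*In these ranges, each right side is the supremum of the left side over sampling trees with the given $\mu$ and $\tau$.*

For the last assertion, sample $n$ weights of size $\tau\mu/n$ at threshold $\tau$ and let $n\to\infty$. Some restriction near the mean is necessary, as the constant $X=\mu=k$ shows.

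The next, much easier, statement needs no such restriction.

**THEOREM 2.** *Let $X\in\mathcal T$ have mean $\mu>0$. Then $\mathsf Ef(X)\le\mathsf Ef(N_\mu)$ for every convex $f:\mathbb R\to\mathbb R$. For every integer $k\ge0$,*

$$\Pr[X\ge k]\le e\Pr[N_\mu\ge k],\qquad \Pr[X\le k]\le e\Pr[N_\mu\le k].$$

Taking $f$ exponential recovers (1) at all real thresholds.

### 3.3 Confidence Intervals

For $\varepsilon\in(0,1)$ and an integer $j\ge0$, Garwood's limits [8] $u(j)$ and $l(j)$ solve

$$\Pr[N_{u(j)}\le j]=\varepsilon,\qquad \Pr[N_{l(j)}\ge j]=\varepsilon,$$

except that $l(0)=0$.

**THEOREM 3.** *For $X\in\mathcal T$, each of the events $\{\mu>u(\lceil X\rceil)\}$ and $\{\mu<l(\lfloor X\rfloor)\}$ has probability at most $e\varepsilon$. There is an absolute constant $\mu_0$ such that each has probability at most $\varepsilon$ whenever $\mu\ge\mu_0$ and $\varepsilon\le1/4$.*

PROOF. The first event is empty or equals $\{X\le k\}$, where $k\ge0$ is the largest integer with $\Pr[N_\mu\le k]<\varepsilon$. Theorem 2 gives the bound $e\varepsilon$. For large $\mu$, the central limit theorem gives $\Pr[N_\mu\le\mu-C_0]>1/4$. Hence $k\le\mu-C_0$ when $\varepsilon\le1/4$, and (3) applies. The second event is treated in the same way, using (2). □

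## 4. APPLICATIONS

### 4.1 Sampling Schemes

The results apply to the three schemes represented as trees in [4], with the thresholds computed there.

- For 1-in-$n$ packet sampling followed by flow sampling at threshold $z$, take $\tau=\max\{nM_{\max},z\}$, where $M_{\max}$ is the largest packet size.
- For Sample and Hold [6] with packet sizes $x_j$ and per-byte sampling probability $p$, take $\tau=\max_jx_j/(1-(1-p)^{x_j})$.
- For Flow Slicing [11], take the thresholds in equations (30)–(32) of [4].

### 4.2 Comparison with the Chernoff Bound

The following two cases lie in the explicit ranges of Theorem 1.

| Mean | Event | Bound (1) | Exact worst case |
|---|---|---|---|
| $14$ | $X\le1$ | $3.16\times10^{-5}$ | $1.25\times10^{-5}$ |
| $0.1$ | $X\ge4$ | $1.93\times10^{-5}$ | $3.85\times10^{-6}$ |

For fixed $\varepsilon$ and large $X$, the confidence limits of [4] lie about $\sqrt{2X\log(1/\varepsilon)}$ from $X$. Those of Theorem 3 lie about $z_\varepsilon\sqrt X$ from $X$, where $z_\varepsilon$ is the upper normal quantile. At $\varepsilon=5\%$ the coefficient falls from $2.45$ to $1.64$. Using level $\varepsilon/e$, which is valid for every $\mu$, gives $2.09$.

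## 5. CONCLUSIONS

At integer multiples of the threshold, outside a bounded window around the mean, no sampling tree has a heavier tail than single-stage sampling of infinitesimal weights. We have not determined the smallest admissible $C_0$, and our proof does not give it a practical value. The exact worst case at noninteger thresholds is also left open.

## 6. WORST-CASE TAIL BOUNDS: MATHEMATICAL DETAIL

Successive roundings compose to a rounding. Thus each member of $\mathcal T$ is generated by a binary tree with constants at the leaves and one rounding, possibly trivial, at each node. Leaves can be subdivided at will.

### 6.1 The Deficiency Function

For $X\in\mathcal T$ with mean $\mu$, define

$$D(x)=D_X(x)=\mathsf E(N_\mu-x)_+-\mathsf E(X-x)_+.$$

For a random variable $Z$, write $(D*Z)(x)=\mathsf ED(x-Z)$.

**LEMMA 1.** *(i) $D$ is continuous, vanishes for $x\le0$, and is concave between consecutive integers.*

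*(ii) If $Y$ is a rounding of $X$, then $D_X-D_Y$ is nonnegative and vanishes outside $(0,1)$.*

*(iii) Let $X_1,X_2$ be independent, with means $\mu_i$ and deficiencies $D_i$. Let $H_i$ be the equal mixture of $X_i$ and $N_{\mu_i}$. Then*

$$D_{X_1+X_2}=D_1*N_{\mu_2}+D_2*X_1=D_1*H_2+D_2*H_1.$$

*(iv) $D\ge0$.*

PROOF. For (i), the means agree, and between integers $D$ is a linear function minus a convex one. Part (ii) follows from the definition of a rounding and Jensen's inequality. For (iii), replace the two Poisson summands one at a time, then average over the two possible orders.

Part (iv) holds for constants by Jensen's inequality and is preserved under sums by (iii). After a rounding, $D$ is unchanged outside $(0,1)$ and concave on $[0,1]$, so it remains nonnegative. □

PROOF OF THEOREM 2. Equal means and $D\ge0$ characterize the convex order.

The sequence $T_j=\Pr[N_\mu\ge j]$, $j\in\mathbb Z$, is log-concave. Hence $T_j\le T_k\varrho^{j-k}$, where $\varrho=T_{k+1}/T_k$. For each integer $n\ge1$,

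$$\Pr[X\ge k]\le\frac{\mathsf E(N_\mu-k+n)_+}{n}=\frac1n\sum_{j>k-n}T_j\le\frac{T_k}{n(1-\varrho)\varrho^{n-1}}.$$

For $n=\lfloor1/(1-\varrho)\rfloor$, the last denominator is at least $(n/(n+1))^n\ge1/e$. The lower tail is symmetric, with $n=1$ when $k=0$. □

Put $M_X(\zeta)=\mathsf Ee^{\zeta X}$, $P_\mu(\zeta)=\exp(\mu(e^\zeta-1))$ and $\widehat D(\zeta)=\int e^{\zeta x}D(x)\,dx$. Taylor's formula with integral remainder gives

$$P_\mu(\zeta)-M_X(\zeta)=\zeta^2\widehat D(\zeta). \tag{4}$$

In particular, $M_X\le P_\mu$ on the real axis, and $\sigma^2:=\operatorname{Var}X\le\mu$.

### 6.2 Two Inequalities Preserved by the Tree

**LEMMA 2.** *Let $X\in\mathcal T$, and let $f\ge0$ be continuous and convex on $[0,\infty)$, with at most exponential growth. Then*

$$\mu\int_0^\infty f(x)D(x)\,dx\le2\int_1^\infty\lfloor x\rfloor f(x-1)D(x)\,dx. \tag{5}$$

*If $f$ is also nondecreasing, then*

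$$\int_1^\infty(x-2)f(x)D(x)\,dx\le2\mu\int_1^\infty f(x+1)D(x)\,dx. \tag{6}$$

PROOF. We use induction on the construction of $X$, together with the identity $\mathsf E[N_s\phi(N_s)]=s\,\mathsf E\phi(N_s+1)$.

*Roundings.* By Lemma 1(ii), the left side of (5) can only decrease. The other three integrals do not change.

*Sums.* It suffices to prove both inequalities with $D_1*H_2$ in place of $D$, since the other term is symmetric. Write $H=H_2$, $N=N_{\mu_2}$ and $F(x)=\mathsf Ef(x+H)$. The function $F$ inherits the hypotheses on $f$. By Theorem 2 and the definition of $H$,

$$F(x)\le\mathsf Ef(x+N)\le2F(x).$$

Reading any product with a zero floor as zero, we have

$$\mathsf E[\lfloor x+H\rfloor f(x+H-1)]\ge\lfloor x\rfloor F(x-1)+\tfrac12\mathsf E[Nf(x+N-1)]\ge\lfloor x\rfloor F(x-1)+\tfrac12\mu_2F(x).$$

Integrate against $2D_1$ and apply (5) for $X_1$ to $F$. This proves (5).

For (6), the function $y\mapsto yf(x+y)$ is convex, so

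$$\mathsf E[(x+H-2)f(x+H)]\le(x-2)F(x)+2\mu_2F(x+1).$$

Together with (6) for $X_1$, this handles the part of $D_1$ on $x\ge1$. For $0\le x<1$, convexity of $y\mapsto(y-1)_+f(x+y)$ gives the required bound pointwise:

$$\begin{aligned}\mathsf E[(x+H-2)f(x+H);\,x+H\ge1]&\le\mathsf E[(N-1)_+f(x+N)]\\&\le\mu_2\,\mathsf E[f(x+N+1);\,N\ge1]\\&\le2\mu_2\,\mathsf E[f(x+H+1);\,x+H\ge1].\end{aligned}$$

*Constants.* Let $X=\mu$, and put $Z_s=N_s+\mu-s$ for a Poisson process $(N_s)$. Differentiating $\mathsf E(Z_s-x)_+$ in $s$ shows that

$$\int\phi D=\int_0^\mu\!\int_0^1(1-y)\,\mathsf E\phi(y+Z_s)\,dy\,ds.$$

Let $A(s)$ be the inner integral for $\phi=f$. It is nondecreasing because $Z_s$ is a martingale. Since $\lfloor y+Z_s\rfloor\ge N_s$, the right side of (5) is at least $2\int_0^\mu sA(s)\,ds\ge\mu\int_0^\mu A(s)\,ds$.

Finally, $W=y+Z_s$ satisfies $W-2\le\mu+(N_s-1)_+$. The Poisson identity, used as above, gives

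$$\mathsf E[(W-2)f(W);\,W\ge1]\le(\mu+s)\,\mathsf E[f(W+1);\,W\ge1],$$

which proves (6). □

PROOF OF THEOREM 1 IN THE EXPLICIT RANGES. The one-sided derivatives of $D$ at $k$ are

$$D'(k-)=\Pr[X\ge k]-\Pr[N_\mu\ge k],\qquad D'(k+)=\Pr[N_\mu\le k]-\Pr[X\le k].$$

If the inequality in (2) fails, put $\varphi(u)=D(k+u)$. If the inequality in (3) fails, put $\varphi(u)=D(k-u)$. In either case, concavity gives $0\le\varphi(u)<\varphi(0)$ for $-1\le u<0$. This is impossible for $k=0$, so $k\ge1$.

Let $I=\int_0^\infty u\varphi(u)\,du>0$. By concavity, $\varphi(u)/(1-u)$ is nondecreasing on $[0,1)$. Hence $\varphi(0)\le6I$. Since $\int_0^1(3u-1)(1-u)\,du=0$, the same monotonicity gives $\int_0^\infty\varphi\le3I$. Therefore

$$\int_{-1}^\infty(u+1)\varphi(u)\,du<\tfrac12\varphi(0)+4I\le7I.$$

For the lower tail, (5) with $f(x)=(k-x)_+$ now gives $\mu I<14kI$. For the upper tail, (6) with $f(x)=(x-k)_+$ gives $(k-2)I<14\mu I$. So neither inequality can fail in its explicit range. □

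We record two further consequences. Taking $f(x)=e^{sx}$ in (5) gives $\widehat D'(s)\ge\frac12\mu e^s\widehat D(s)$. Thus, for real $\theta$,

$$\int_0^1e^{\theta x}D(x)\,dx\le e\widehat D(\theta-1)\le\exp(1-0.3\mu e^\theta)\,\widehat D(\theta). \tag{7}$$

Taking $f(x)=e^{4x}$ in (6) gives $\widehat D'(4)\le(2+2\mu e^4)\widehat D(4)$. Since $\widehat D$ is log-convex,

$$\widehat D(4)\le\exp(14+14\mu e^4)\,\widehat D(\theta)\qquad(|\theta|\le3). \tag{8}$$

### 6.3 Bounding Complex Exponential Moments

Put $r(\zeta)=M_X(\zeta)/P_\mu(\zeta)$. For real $\theta$, define

$$g_X(\theta)=-\theta^{-2}\log r(\theta)\ge0,\qquad g_X(0)=\tfrac12(\mu-\sigma^2).$$

This quantity is additive over independent sums. The next lemma shows that it also controls the distance from the Poisson transform off the real axis. Fix $\rho_0=1/100$.

**LEMMA 3.** *There is an absolute constant $K$ such that, for $X\in\mathcal T$, $|\theta|\le3$, and $\zeta=s+it$ with $|s-\theta|<\rho_0$,*

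$$|M_X(\zeta)-P_\mu(\zeta)|\le B^\mu\big(e^{Kg_X(\theta)|\zeta|^2}-1\big),\qquad B=\exp\big(e^s\max\{\cos t,1-\rho_0\}-1\big).$$

*In particular, $|r(\zeta)-1|\le e^{Kg_X(\theta)|\zeta|^2}-1$ when $\cos t\ge1-\rho_0$.*

PROOF. By continuity we may fix $\theta,\zeta\ne0$. Write $g_X=g_X(\theta)$ and $\lambda=\mu e^\theta$, and put

$$G_X=|\zeta|^{-2}\log\big(1+B^{-\mu}|M_X(\zeta)-P_\mu(\zeta)|\big).$$

We must show $G_X\le Kg_X$. Since $|P_\mu(\zeta)|\le B^\mu$, the quantity $G$ is subadditive over independent sums. We will use the elementary bounds

$$\frac{\widehat D(\theta)}{P_\mu(\theta)}\le g_X,\qquad\theta^2g_X\le\lambda\big(1-(1+\theta)e^{-\theta}\big)\le42\lambda,\qquad P_\mu(\theta+\rho_0)\le e^{\lambda/25}B^\mu. \tag{9}$$

The first follows from (4), and the second from $M_X(\theta)\ge e^{\theta\mu}$.

*Case 1: $\lambda\le200$.* Here $\mu$ is bounded. By (4), (8) and (9), $G_X\le e^\mu\widehat D(4)\le K_0g_X$ for an absolute constant $K_0\ge400$.

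*Case 2: $\lambda>200$ and $\theta^2g_X\ge\lambda/100$.* Then (9) forces $|\theta|>0.1$, so $|\zeta|\ge|\theta|/2$. Hence

$$G_X\le4\theta^{-2}\log(1+2e^{\lambda/25})\le4\lambda/\theta^2\le400g_X.$$

*Case 3: $\lambda>200$ and $r(\theta)>e^{-\lambda/100}$.* Subdivide the leaves so that none exceeds $\mu/2$. The nodes of mean greater than $\mu/2$ form a path from the root. So there are independent $W_0,\dots,W_n\in\mathcal T$, each of mean at most $\mu/2$, with

$$U_1=W_0+W_1,\qquad V_j\text{ a rounding of }U_j,\qquad U_{j+1}=V_j+W_{j+1},\qquad X=V_n,$$

and $\mu_j:=\mathsf EU_j>\mu/2$. We compare $X$ with $X'=\sum_jW_j$.

Let $\ell(Z)=\int_0^1e^{\theta x}D_Z(x)\,dx\big/P_{\mathsf EZ}(\theta)$. By (7) and (9),

$$\ell(U_1)\le e^{1-0.15\lambda}(g_{W_0}+g_{W_1}).$$

Also $\mathsf E[e^{\theta V_j};V_j\le1]\le eP_{\mu_j}(\theta-1)\le e^{1-0.3\lambda}P_{\mu_j}(\theta)$. The first formula of Lemma 1(iii) therefore gives

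$$\ell(U_{j+1})\le\ell(V_j)+e^{1-0.3\lambda}g_{W_{j+1}}.$$

Telescoping yields $\sum_j(\ell(U_j)-\ell(V_j))\le e^{1-0.15\lambda}g_{X'}$.

The functions $R_j=D_{U_j}-D_{V_j}$ are nonnegative and supported in $[0,1]$, and

$$M_X(\zeta)-M_{X'}(\zeta)=\zeta^2\sum_j\widehat R_j(\zeta)\prod_{i>j}M_{W_i}(\zeta).$$

The $j$th summand has modulus at most $e^{\rho_0}(\ell(U_j)-\ell(V_j))P_\mu(\theta+\rho_0)$. Using (9) and $\lambda>200$, we obtain

$$|M_X(\zeta)-M_{X'}(\zeta)|\le|\zeta|^2e^{-\lambda/10}g_{X'}B^\mu. \tag{10}$$

Thus $G_X\le\sum_jG_{W_j}+e^{-\lambda/10}g_{X'}$.

The same estimate at $\zeta=\theta$, with the hypothesis of this case, gives

$$0\le1-M_{X'}(\theta)/M_X(\theta)\le\theta^2g_{X'}e^{-0.09\lambda}\le\tfrac12.$$

Taking logarithms, $g_{X'}-g_X\le2e^{-0.09\lambda}g_{X'}$. Consequently, if a constant $K'\ge1$ works for all the $W_j$, then $K'(1+e^{-\lambda/20})$ works for $X$.

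By induction on $m$, the lemma holds for $\lambda\le200\cdot2^m$ with constant $K_0\prod_{j=0}^{m-1}(1+e^{-10\cdot2^j})$. These products are bounded. □

**LEMMA 4.** *For $X\in\mathcal T$ and $|\zeta|\le1/12$, we have $M_X(\zeta)\ne0$ and*

$$|\log M_X(\zeta)-\mu\zeta|\le36\sigma^2|\zeta|^2.$$

PROOF. Take a generating tree whose leaves are less than $2$. Let $\mu_w$ be the mean at node $w$, and let $v_w$ be the variance added by its rounding, so that $\sigma^2=\sum_wv_w$. We first show that

$$\Sigma:=\sum_wv_we^{\mu_w/2}\le18\sigma^2. \tag{11}$$

For a variable $Z\in\mathcal T$, put $\alpha=\mathsf E(1-Z)_+$ and $\beta=\mathsf E[Z(1-Z)_+]$. Rounding at $w$ preserves $\alpha$ and lowers $\beta$ by $v_w$. For an independent sum, $\alpha\le\alpha_1\alpha_2$ and $\beta\le\beta_1\alpha_2+\alpha_1\beta_2$. By induction, a variable of mean $m$ has $\alpha\le e^{-m}$ and $\beta\le me^{-m}$. In particular, $v_w\le\mu_we^{-\mu_w}$.

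Consider the potential $e^{\mathsf EZ/2}(\beta+2\alpha)$. It does not increase when an independent variable of mean $m$ is added, because $(2+m)e^{-m/2}\le2$. Rounding at $w$ lowers it by $v_we^{\mu_w/2}$.

Let $u$ be a lowest node of mean at least $2$, and let $X_u$ be its value before rounding. Then $\mu_u<4$, so the potential of $X_u$ is at most $2e^2\Pr[X_u<1]\le2e^2\operatorname{Var}X_u$. This bounds the contribution to $\Sigma$ of the whole path from $u$ to the root. These paths cover all nodes of mean at least $2$, and the nodes $u$ have disjoint subtrees. The remaining nodes contribute at most $e\sigma^2$. Since $2e^2+e<18$, (11) follows.

We now prove $|\log(e^{-\mu\zeta}M_X(\zeta))|\le2|\zeta|^2\Sigma$ by induction. Constants and sums are immediate. Before the rounding at $w$, the induction hypothesis and (11) show that the centered transform has modulus at least $e^{-\mu_w/4}$. By (4), the rounding changes it by at most $\frac12|\zeta|^2v_we^{(1+\mu_w)/12}$. The relative change is thus at most $|\zeta|^2v_we^{\mu_w/2}\le1/2$, and the logarithm changes by at most twice that amount. □

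Lemma 4 and Cauchy's estimate give $\log M_X(it)=i\mu t-\sigma^2t^2/2+O(\sigma^2|t|^3)$ on a fixed interval around zero. Esseen's smoothing inequality [7, XVI.3] then gives, for $\sigma>0$,

$$\sup_x\big|\Pr[X\ge x]-\bar\Phi((x-\mu)/\sigma)\big|=O(1/\sigma), \tag{12}$$

where $\bar\Phi$ is the standard normal tail.

Moreover, $\log r$ is analytic for $|\zeta|<\rho_0$ by Lemma 4. Its real part there is at most $Kg_X(0)\rho_0^2$ by Lemma 3. The Borel–Carathéodory inequality bounds its modulus by $O(g_X(0))$ for $|\zeta|\le3\rho_0/4$. Hence

$$\log r(\zeta)=-g_X(0)\zeta^2\big(1+O(|\zeta|)\big)\qquad(|\zeta|\le\rho_0/2). \tag{13}$$

The constants in (12) and (13) are absolute.

### 6.4 Two Analytic Tools

**LEMMA 5.** *Let $f$ be analytic for $|u|<\rho$, with $|f-1|\le e^A-1$ throughout and $|f|\le1$ on the real diameter. There is an absolute $C$ such that, for real $|t|\le\rho/4$ and $y=CA|t|/\rho$,*

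$$|f(it)|\le e^y,\qquad|f(it)-f(0)|\le ye^y.$$

PROOF. In either half-disc, the harmonic measure of the arc, seen from $|u|\le\rho/2$, is $O(|\operatorname{Im}u|/\rho)$. Subharmonicity gives $\log|f(u)|\le CA|\operatorname{Im}u|/\rho$ there.

For the second bound, estimate $f'$ on the segment from $0$ to $it$ by Cauchy's formula. If $A\le1$, apply it to $f-1$ on circles of radius $\rho/4$. If $A>1$, apply it to $f$ on circles of radius $\rho/(4A)$. □

Next let $\kappa(u)=u/(1-e^{-u})$, which is increasing on $\mathbb R$. For $a>0$, the Graham–Vaaler function [9] is

$$b(x)=\frac{\sin^2\pi x}{\pi^2}\left\{\frac{\kappa(a)}x+\sum_{n\ge0}e^{-an}\left(\frac1{(x-n)^2}-\frac a{x-n}\right)\right\}.$$

It satisfies

$$b(x)\ge e^{-ax}\mathbf 1_{\{x\ge0\}},\quad\text{with equality at every integer.} \tag{14}$$

Indeed, expanding $\kappa$ in geometric series shows that for $x\ne0$ the difference equals

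$$\frac{\sin^2\pi x}{\pi^2}\int_0^\infty|\kappa(a)-\kappa(a-u\operatorname{sgn}x)|\,e^{-u|x|}\,du.$$

Transforming the series termwise gives $b(x)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\tilde b(t)e^{itx}dt$, where $\tilde b(-t)=\overline{\tilde b(t)}$ and, for $0\le t\le2\pi$,

$$\tilde b(t)=\frac i{2\pi}\big[\kappa(a+it-2\pi i)-\kappa(a)\big]=\frac{\kappa(a+it)}{a+it}+\frac i{2\pi}\big[\kappa(a+it)-\kappa(a)\big]. \tag{15}$$

### 6.5 Completing the Proof of Theorem 1

It remains to treat $\mu/14<k<14\mu+2$ with $|k-\mu|\ge C_0$. Set

$$\theta=\log(k/\mu),\quad a=|\theta|,\quad\xi=a\sqrt k,\quad g=g_X(\theta),\quad\Delta=a^2g,\quad Q=e^{-\theta k}P_\mu(\theta).$$

For large $C_0$ we have $a\le3$, and both $k$ and $ka$ are as large as we wish. The word "tail" means the upper tail at $k$ if $\theta>0$, and the lower tail at $k$ if $\theta<0$.

We choose a small constant $\eta$, then a large constant $\Xi$, and finally $C_0$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, except that in the two subcases with $\xi\le\Xi$ they may depend on $\eta$ and $\Xi$.

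**Case A: $g>\eta k/(1+\xi)$.**

Suppose first that $\xi>\Xi$. Then $\Delta\ge\eta\xi/2$, and Markov's inequality bounds the tail of $X$ by $Qe^{-\Delta}$. The Poisson tail is

$$Q\sum_{j\ge0}e^{-aj}\Pr[N_k=k+j\operatorname{sgn}\theta]\ge cQ/\xi,$$

by Stirling's formula applied to the terms with $j\le1/a\le\sqrt k$. This exceeds $Qe^{-\Delta}$ when $\Xi$ is large.

Suppose next that $\xi\le\Xi$. Then $a$ is small, and (13) gives $\mu-\sigma^2\ge g$. Hence $\sigma^2\le(1-c)\mu$. Put $y=|k-\mu|\le2\Xi\sqrt\mu$. By the Berry–Esseen theorem, the Poisson tail is $\bar\Phi(y/\sqrt\mu)+O(\mu^{-1/2})$, which is at least $p_0=\bar\Phi(2\Xi)/2$.

If $\sigma^2\le p_0y^2$, Chebyshev's inequality finishes the argument. Otherwise $y/\sigma$ is bounded. By (12), the Poisson tail then exceeds the tail of $X$ by at least

$$\bar\Phi(y/\sqrt\mu)-\bar\Phi(y/\sigma)-C/\sigma\ge(cy-C)/\sigma\ge0.$$

**Case B: $g\le\eta k/(1+\xi)$.** In this case

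$$g\le\eta k,\qquad ga\le\eta\sqrt k,\qquad\Delta\le\eta\xi. \tag{16}$$

Since $X$ can be arbitrarily close to Poisson, every error term must now be proportional to $g$.

*Step 1: reduction to an integral.* Write $\zeta=\theta+it$, $w(t)=\tilde b(t\operatorname{sgn}\theta)$ and $\Psi(t)=\exp(k(e^{it}-1-it))$. By (14), the function $e^{\theta(x-k)}b((x-k)\operatorname{sgn}\theta)$ majorizes the indicator of the tail, with equality at integers. Its expectation at $X$ is

$$\frac Q{2\pi}\int_{-2\pi}^{2\pi}w(t)\Psi(t)r(\zeta)\,dt.$$

Its expectation at $N_\mu$ is the same expression with $r=1$, and equals the Poisson tail. It therefore suffices to prove

$$J:=\int_{-2\pi}^{2\pi}w(t)\Psi(t)\big(1-r(\zeta)\big)\,dt\ge0.$$

The integrand takes conjugate values at $t$ and $-t$.

The function $\kappa$ is analytic for $|\operatorname{Im}u|<2\pi$, and $\kappa(0)=1$. So (15) gives $w(0)\ge1/a$ and, for $|t|\le\pi$,

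$$w(t)=\frac{\operatorname{sgn}\theta}\zeta+O(1),\qquad w(t)-w(0)=O(|t|/a^2). \tag{17}$$

For $0\le v\le\pi$, the function $w(2\pi-v)$ has bounded first and second derivatives, and

$$w(2\pi-v)=\gamma v+O(v^2),\qquad\gamma=\kappa'(a)/2\pi>0. \tag{18}$$

Finally, $\Psi$ has period $2\pi$ because $k$ is an integer. For $|t|\le1$ it has modulus at most $e^{-kt^2/3}$ and argument $O(k|t|^3)$.

Let $\delta=\rho_0/4$, and let $J_0$ be the part of $J$ from $|t|\le\delta$.

*Step 2: bounds near zero.* For $|t|\le\delta$,

$$|r(\zeta)-r(\theta)|\le Cg|t||\zeta|\,e^{Cg|t||\zeta|}.$$

For $|t|\le\rho_0a/12$, this follows from Lemmas 3 and 5 on the disc of radius $\rho_0a/3$ about $\theta$, with $A=4K\Delta$. For larger $|t|$ we have $|\zeta|=O(|t|)$, and Lemma 3 bounds both $|r(\zeta)-1|$ and $|r(\theta)-1|$ as required.

By (16), the exponent is at most $1+kt^2/12$ when $\eta$ is small. Hence, for $|t|\le\delta$,

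$$|\Psi(t)|\,|r(\zeta)-r(\theta)|\le Cg|t||\zeta|e^{-kt^2/4},\qquad|\Psi(t)r(\zeta)|\le Ce^{-kt^2/5}. \tag{19}$$

The function $\Psi r$ is the Fourier transform of the positive measure $\nu(E)=\mathsf E[e^{\theta X};X-k\in E]/P_\mu(\theta)$. Integrating a Fejér kernel against $\nu$ gives

$$\sup_x\nu([x,x+1])\le C\int_{-\delta}^\delta|\Psi r|\,dt\le C/\sqrt k. \tag{20}$$

*Step 3: the other frequencies.* We claim that

$$J-J_0\ge-Cgk^{-3/2}. \tag{21}$$

For $\delta\le|t|\le2\pi-\delta$, Lemma 3 bounds the integrand by $Ce^{-ck}(e^{Cg}-1)\le Cge^{-ck/2}$, which suffices.

It remains to treat $t=2\pi-v$ with $0\le v\le\delta$. For real $s$,

$$|r(s+2\pi i)|\le M_X(s)/P_\mu(s)\le1.$$

Lemmas 3 and 5 therefore apply on the disc of radius $\rho_0$ about $\theta+2\pi i$, with $A=O(g)$. They give an absolute $C_1$ such that

$$|r(\zeta)|\le e^{C_1gv},\qquad|1-r(\zeta)|\le Cg\,e^{C_1gv}.$$

Suppose $g\le\sqrt k$. By (18), $w\Psi=(\gamma v+O(v^2+kv^4))|\Psi|$. Also $\operatorname{Re}(1-r)\ge1-|r|\ge-C_1gv\,e^{C_1gv}$. The real part of the contribution is thus at least

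$$-Cg\int_0^\infty(v^2+kv^4)e^{-kv^2/3+C_1v\sqrt k}\,dv\ge-Cgk^{-3/2}.$$

Suppose instead $g>\sqrt k$. Put $h=6C_1g/k$, which is at most $\delta/2$ when $\eta$ is small. For $v\ge h$ we have $|\Psi r|\le e^{-kv^2/6}$. Hence

$$\int_0^\delta|w\Psi|\,dv+\int_h^\delta|w\Psi r|\,dv=O(1/k)=O(gk^{-3/2}).$$

Let $\chi$ equal $1$ on $[0,h]$ and decrease linearly to $0$ at $2h$. Put $p(v)=w(2\pi-v)\chi(v)$ on $[0,2h]$, and $p=0$ elsewhere. By (18), $p$ is continuous, $\int|p|=O(h^2)$, and $p'$ has total variation $O(1)$. Its Fourier transform is therefore $O(\min\{h^2,x^{-2}\})$. By (20),

$$\left|\int p\,\Psi r\,dv\right|\le C\int\min\{h^2,x^{-2}\}\,\nu(dx)\le Ch/\sqrt k=O(gk^{-3/2}).$$

This proves (21).

*Step 4: the main term when $\xi>\Xi$.* For large $k$, Laplace's method gives $\int_{-\delta}^\delta\Psi\,dt\ge2/\sqrt k$. By (17),

$$\int_{-\delta}^\delta w\Psi\,dt\ge2/\xi-C/\xi^2.$$

By (17) and (19), replacing $r(\zeta)$ by $r(\theta)=e^{-\Delta}$ changes $J_0$ by $O(g/k)=O(\Delta/\xi^2)$. Combining this with (21) and $\Delta/(1+\Delta)\le1-e^{-\Delta}\le\Delta$, we get

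$$J\ge\frac\Delta\xi\left(\frac2{1+\Delta}-\frac C\xi\right).$$

Since $\Delta\le\eta\xi$, this is nonnegative when $\eta\le1/C$ and $\Xi\ge C$.

*Step 5: the main term when $\xi\le\Xi$.* Here $a\le\Xi/\sqrt k$. For large $k$ and $|t|\le\delta$, (13) gives $\log r(\zeta)=-g\zeta^2(1+O(|\zeta|))$, with an absolute implied constant. We combine this with (17) and

$$1-r=-\log r\int_0^1e^{u\log r}\,du,\qquad\Psi(t)=e^{-kt^2/2+O(k|t|^3)}.$$

The exponents $\log\Psi+u\log r$ and $-kt^2/2-ug\zeta^2$ differ by $O(k|\zeta|^3)$. By (16), both have real part at most $-kt^2/4+O(1)$ when $\eta$ is small. Therefore

$$w\Psi(1-r)=g\,\zeta\operatorname{sgn}\theta\int_0^1e^{-kt^2/2-ug\zeta^2}\,du+O\big(g(|\zeta|^2+k|\zeta|^4)e^{-kt^2/4}\big).$$

The error term integrates to $O(gk^{-3/2})$. Extending the first term to all real $t$ costs no more. With $k_u=k-2ug\in[k/2,k]$, the Gaussian integral is

$$\int_{\mathbb R}\zeta\,e^{-kt^2/2-ug\zeta^2}\,dt=\theta\,\frac k{k_u}\sqrt{\frac{2\pi}{k_u}}\;e^{-u\Delta k/k_u}.$$

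Since $\Delta\le\eta\Xi$, this and (21) give

$$J\ge gk^{-3/2}(c\,ka-C),$$

which is nonnegative for large $C_0$. This completes the proof of Theorem 1. □

## 7. REFERENCES

[1] T. W. Anderson and S. M. Samuels. Some inequalities among binomial and Poisson probabilities. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, vol. 1, pages 1–12, 1967.

[2] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 32(2):1650–1673, 2004.

[3] L. H. Y. Chen. Poisson approximation for dependent trials. *Ann. Probab.*, 3:534–545, 1975.

[4] E. Cohen, N. Duffield, C. Lund, and M. Thorup. Confident estimation for multistage measurement sampling and aggregation. In *Proc. ACM SIGMETRICS*, 2008.

[5] N. Duffield, C. Lund, and M. Thorup. Charging from sampled network usage. In *ACM SIGCOMM Internet Measurement Workshop*, 2001.

[6] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proc. ACM SIGCOMM*, 2002.

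[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 2nd edition, 1971.

[8] F. Garwood. Fiducial limits for the Poisson distribution. *Biometrika*, 28:437–442, 1936.

[9] S. W. Graham and J. D. Vaaler. A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.*, 265:283–302, 1981.

[10] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

[11] R. R. Kompella and C. Estan. The power of slicing in internet flow measurement. In *Proc. ACM Internet Measurement Conference*, 2005.

[12] I. Pinelis. Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, Progr. Probab. 43, pages 297–314, 1998.

[13] J. Storopoli. Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.

[14] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 31:689–702, 1995.

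[15] M. Thorup. Confidence intervals for priority sampling. In *Proc. ACM SIGMETRICS/Performance*, pages 252–263, 2006.

[16] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
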